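# Persistent oscillations and the half-moment threshold for ergodicity in a class of stochastic reaction networks with delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase-type delays are known to preserve the ergodicity of stochastic reaction networks that satisfy a linear drift condition. Since phase-type laws are dense, one may expect the same of all delays. We show that this is false. We construct a bimolecular mass-action network, made of one gene and its protein, that satisfies the drift condition and whose mean gene activity oscillates forever from a suitable bounded initial history. Its delays are independent and have finite moments of every order below 1/2.

The order 1/2 is optimal. We prove that a network with bounded moments, and with a state reachable from all others, is ergodic if each delay either has a finite mean, or has a finite moment of order 1/2 and belongs to a catalytic reaction whose product is also made constitutively. The drift condition is shown to give bounded moments for all delay laws. Finally, we consider stable, output-controllable first-order networks under antithetic integral control, with a set-point above the basal level. For all gains, the closed loop is ergodic and tracks the set-point under all delays of finite mean, including constant ones.

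## 1 Introduction

Transcription, translation and transport take time, and delayed feedback is a standard explanation of genetic oscillations [6]. A deterministic model of such a loop can oscillate forever. With finitely many molecules one expects otherwise: single trajectories may oscillate, but their phases diffuse and the distribution of the copy numbers settles down. This property is ergodicity. It can be certified by a linear drift condition [12], and it is the reason why the antithetic integral controller regulates the mean of a network at gains that destabilize the deterministic model [8].

Briat and Khammash [9] showed that these certificates survive phase-type delays, by replacing each delay with finitely many first-order reactions. Their conditions do not depend on the phase-type law, which suggests that no delay can harm such networks. They leave all other delays open, even constant ones, and identify the irreducibility of an infinite-dimensional state-space as the obstacle.

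The objective of this paper is to find out how far delays are harmless. Our main result, Theorem 7, is that they can sustain an oscillation against the intrinsic noise. We exhibit a single-gene network that satisfies the drift condition, and two delay laws with finite moments of every order $p<1/2$, for which the law of the state can be periodic and nonconstant in time. The network is autonomous and its moments are bounded. The initial history is not empty, but it acts only through deliveries whose rate tends to zero.

We then show that nothing of this kind happens with lighter tails. Theorem 5 replaces irreducibility of the infinite-dimensional state-space by reachability in the delay-free network. It needs bounded moments and delays of finite mean. For catalytic reactions with a constitutive leak, which include the delayed reactions of our example, a moment of order 1/2 suffices. Bounded moments are established for all delay laws, under the drift condition in Theorem 6, and for the antithetic closed loop around a stable, output-controllable first-order network with a feasible set-point in Theorem 12.

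The closest results concern chains with infinite memory. Johansson and Öberg [14] proved uniqueness under square-summable variations, and the coupling in Theorem 5 adapts ideas from [14, 15]. A first-moment condition on the memory appears in the stability theory of Hawkes processes [7]. Bramson and Kalikow [5] obtained non-uniqueness by a hierarchy of memory scales, Berger, Hoffman and Sidoravicius [4] reached the critical exponent, and [3] derived an example of period two in discrete time. Those constructions use purpose-built majority rules and break a discrete symmetry. Here the kinetics are mass-action, the past enters linearly, and the broken symmetry is the continuous translation of time. Delayed feedback is known to slow down phase diffusion [11], and a linearized analysis of a rotor with power-law memory [10] points to the same exponent as ours. We know of no earlier proof that delays can stop phase diffusion altogether in a reaction network. For the boundedness of deterministic antithetic loops, see [18].

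**Outline.** The model is described in Section 2. Ergodicity conditions are obtained in Section 3, and the oscillating network is constructed in Section 4. Antithetic integral control is treated in Section 5. Section 6 concludes.

**Notations.** The letter $C$ denotes constants that may change from line to line. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We identify $\mathbb C$ with $\mathbb R^2$, write $p\cdot q$ for the real scalar product, and set $a(p,p)=p\cdot ap$ and $a:b=\operatorname{tr}(ab)$ for symmetric matrices. A process $Z$ has *drift* $b$ if $Z_t-\int_0^tb_s\,ds$ is a martingale.

## 2 Preliminaries on stochastic reaction networks with general delays

### 2.1 The model

We consider $d$ species and finitely many reactions $r$, with mass-action propensities $\lambda_r$ of order at most two and stoichiometric vectors $\zeta_r=\zeta_r^0+\zeta_r^1$. When $r$ fires, the vector $\zeta_r^0\le0$ is added at once, which removes none, some or all of the reactants. The vector $\zeta_r^1\ge0$ is *delivered* after a delay $\tau_r$. All delays are independent. The law of $\tau_r$ is an arbitrary probability $F_r$ on $[0,\infty)$, and $\bar F_r(s)=\mathbb P(\tau_r>s)$. This covers the absorbing and the non-absorbing realizations of [9].

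A delayed reaction is *catalytic* if $\zeta_r^0=0$. It is *leaky* if it is catalytic and the network also contains the non-delayed reaction $\emptyset\to\zeta_r^1$ with a positive rate.

Let $\mathcal S$ be the set of nonnegative integer points in a fixed coset of the lattice generated by the $\zeta_r$. An *initial condition* consists of:

- a state $X(0)$ and finitely many pending deliveries, whose total lies in $\mathcal S$;
- for each catalytic reaction, a bounded measurable rate $\varphi_r$ on $(-\infty,0)$, at which the reaction has fired in the past.

The choice $\varphi_r=0$ gives an empty delay line. The choice $\varphi_r=\lambda_r\circ x$, with $x$ a bounded history, is the usual initial condition of a time-delay system.

The firings of a catalytic reaction do not change the state. Indexing the underlying Poisson points by their delivery times shows that, if these firings are not observed, the deliveries have intensity
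$$\int_{[0,\infty)}\lambda_r(X(t-s))\,F_r(ds),\tag{1}$$
where $\lambda_r(X(\cdot))$ means $\varphi_r$ at negative times.

**Definition 1.** The network has *bounded moments* if, for every initial condition, it does not explode and $\sup_t\|X(t)\|_p<\infty$ for all $p$. It is *ergodic* if the law of $X(t)$ converges in total variation to a limit that does not depend on the initial condition.

**Assumption 2.** In the delay-free network, some state $x^*\in\mathcal S$ is reachable from every state of $\mathcal S$.

**Assumption 3.** For every reaction, either $\mathbb E\tau_r<\infty$, or the reaction is leaky and $\int_0^\infty\bar F_r(s)^2ds<\infty$.

The last integral is finite when $\mathbb E\tau_r^{1/2}<\infty$, because then $\bar F_r(s)^2\le Cs^{-1/2}\bar F_r(s)$.

### 2.2 Two standard estimates

**Lemma 4.** (a) If $\mathcal N$ is a Poisson measure with intensity $\nu$, $f$ is predictable and $p\ge2$, then
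$$\Big\|\int f\,d(\mathcal N-\nu)\Big\|_p\le C_p\Big\|\int f^2d\nu\Big\|_p^{1/2}+C_p\Big(\mathbb E\int|f|^pd\nu\Big)^{1/p}.$$

(b) Consider two marked point processes. Suppose that, along every common path, their intensities agree except for finitely many types of jumps, whose intensities are at least $b>0$ and differ by $\delta(t)$, with $\int|\delta|^2dt\le H$. Then their total variation distance is at most $\min\{\sqrt{H/b},\,1-\frac12e^{-H/b}\}$.

Part (a) is Kunita's inequality [2, Theorem 4.4.23]. In (b), Girsanov's formula bounds the relative entropy by $H/b$, and the inequalities of Pinsker and Bretagnolle–Huber apply [17, Section 2.4].

## 3 Ergodicity analysis of networks with general delays

### 3.1 Bounded moments imply ergodicity

**Theorem 5.** A network that has bounded moments and satisfies Assumptions 2 and 3 is ergodic, and all its moments converge.

*Proof.* Call a reaction *heavy* if its delay has infinite mean, and *light* otherwise. We observe $X$ and the firings of the light reactions with their delays. We do not distinguish the deliveries of a heavy reaction from the firings of its leak. By (1), the future after time $t$ depends on the past only through $X(t)$, the finite list of pending light deliveries, and the functions
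$$a_r^t(s)=\int_{(s,\infty)}\lambda_r(X(t+s-y))\,F_r(dy),\qquad s>0,\ r\text{ heavy}.$$

Fix two solutions. All the bounds below are uniform over these solutions and their time shifts. Minkowski's inequality gives $\|a_r^t(s)\|_2\le C\bar F_r(s)$, so
$$\mathbb E\int_\ell^\infty|a^t(s)|^2ds\le C\Upsilon(\ell),\qquad\Upsilon(\ell):=\sum_{r\text{ heavy}}\int_\ell^\infty\bar F_r^2 .\tag{2}$$
The expected number of light deliveries pending at time $t$ and due after $t+\ell$ is bounded, and tends to zero uniformly as $\ell\to\infty$. Hence, given $\epsilon>0$, there is $M$ such that at each time the system is *tame* with probability at least $1-\epsilon$. This means that $|X|\le M$, that at most $M$ light deliveries are pending, all due within time $M$, and that $\int_0^\infty|a|^2\le M$.

From a tame state, consider the following scenario. No light reaction fires and no heavy delivery occurs until the list is empty. The system then follows a fixed path to $x^*$, firing one reaction at a time and waiting for its delivery, with the leak used in place of each heavy reaction. It then stays at $x^*$ until a fixed time $t_M$. The state and the integrated total intensity are bounded during this scenario, so its probability is at least some $c_1>0$ depending only on $M$. At time $t_M$ the list is empty, and $\int|a|^2$ is bounded in terms of $M$.

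If two copies have completed the scenario, their intensities along a common continuation differ only through their functions $a$. The intensities concerned are bounded below by the leak rates. By Lemma 4(b), the copies can be coupled to agree on any further interval with probability at least $c_2>0$, whatever its length.

Now attempt this coupling on $n$ consecutive intervals of length $\ell>t_M$, whenever both copies are tame at the start of the interval. By Markov's inequality, fewer than $n/2$ starting times are tame for both with probability at most $4\epsilon$. After the first success, couple the entire futures maximally. The intensities then differ only through the restrictions to $(\ell-t_M,\infty)$ of the functions $a$ reached at the end of the scenario. By (2) and Lemma 4(b), the probability that the copies differ at some time after $n\ell$ is at most
$$4\epsilon+(1-c_1^2c_2)^{n/2}+Cn\,\Upsilon(\ell-t_M)^{1/2}.$$
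Choosing $\epsilon$, then $n$, then $\ell$ makes this arbitrarily small.

Applied to a solution and its shifts, this shows that the law of $X(t)$ is Cauchy in total variation. Applied to two solutions, it shows that the limits agree. The moments converge by uniform integrability. ◇

### 3.2 Networks with a linear drift condition

When $\mathcal S=\mathbb Z^d_{\ge0}$, the hypotheses below include the linear-programming conditions of [9] for unimolecular and bimolecular networks.

**Theorem 6.** Suppose that there are $v\in\mathbb R^d_{>0}$ and $c>0$ such that:

(i) $v\cdot\zeta_r\le0$ for all second-order reactions, with strict inequality for the delayed ones;

(ii) $\sum_{r\text{ of order}\le1}\lambda_r(x)\,v\cdot\zeta_r\le C-c\,v\cdot x$ for all $x\in\mathbb Z^d_{\ge0}$ lying below some point of $\mathcal S$.

Then the network has bounded moments for all delay laws. Under Assumptions 2 and 3, it is ergodic.

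*Proof.* Let $H\ge1$ and $\delta=\delta_0/H$, where $\delta_0$ is small and independent of $H$. A delivery is *late* if its delay exceeds $H$ or if it comes from the initial condition. Put
$$U(t)=v\cdot X(t)+\sum v\cdot\zeta_r^1\,e^{\delta s},$$
where the sum runs over the pending deliveries that are not late, and $s$ is the remaining time. Let $Q$ be the total propensity of the first-order reactions and the delayed second-order reactions.

A firing of $r$ increases $U$ by at most $v\cdot\zeta_r$, plus $C\delta_0$ if $r$ is delayed. Non-delayed second-order firings do not increase $U$. Only late deliveries change $U$, and between events the sum decays at rate $\delta$. For small $\delta_0$, conditions (i) and (ii) therefore give
$$dU\le(C-\delta U-c_1Q)\,dt+dM+C\,dN_{\rm late}.$$
Here $N_{\rm late}$ counts the late deliveries, and $M$ is a martingale with bounded jumps occurring at rate at most $Q+C$. The constants $C$ and $c_1>0$ do not depend on $H$. With $Q_\delta(t)=\int_0^te^{-\delta(t-s)}Q(s)ds$, we obtain
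$$U(t)+c_1Q_\delta(t)\le U(0)+\frac C\delta+\int_0^te^{-\delta(t-s)}\,(dM+C\,dN_{\rm late}).\tag{3}$$

Let $q=\sup_t\|Q_\delta(t)\|_p$. The deliveries from the initial condition contribute a bounded amount to the $L^p$ norm in (3). The other late deliveries form a Poisson integral over firing times and delays, with integrand at most one. By Minkowski's inequality, its compensator has norm at most $\sum_r\bar F_r(H)(q+C/\delta)$. Lemma 4(a) now yields
$$c_1q\le Cq\sum_r\bar F_r(H)+C_{\delta,p}(1+\sqrt q).$$
For large $H$ this bounds $q$, and (3) then bounds $\|U(t)\|_p$.

To make $q$ finite a priori, stop the integrals, and $e^{\delta t}U(t)$, when $|X|$ first exceeds $n$. The bounds do not depend on $n$, which also excludes explosion. The last assertion follows from Theorem 5. ◇

The proof applies unchanged if the rates of the zeroth-order reactions are adapted processes with bounded moments.

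## 4 Persistent oscillations of a single gene

### 4.1 The network

Let $n=50$. Consider a protein $\mathbf P$ and one gene with binding states $\mathbf G_0,\dots,\mathbf G_{2n-1}$:
$$\begin{gathered}\emptyset\xrightarrow{b}\mathbf P\xrightarrow{1}\emptyset,\qquad2\mathbf P\xrightarrow{\vartheta}\mathbf P,\qquad\mathbf G_i+\mathbf P\underset{1}{\overset{1}{\rightleftharpoons}}\mathbf G_{i+1}\quad(0\le i\le2n-2),\\ \mathbf G_i\xrightarrow{k_+,\tau_+}\mathbf G_i+\mathbf P\quad(i\ge n),\qquad\mathbf G_i\xrightarrow{k_-,\tau_-}\mathbf G_i+\mathbf P\quad(i<n).\end{gathered}\tag{4}$$
The delayed reactions are catalytic, and they are leaky when $b>0$. Let $S(t)=1$ if the gene is in a state $i\ge n$, and $S(t)=-1$ otherwise.

For $b>0$, Assumption 2 holds, and Theorem 6 applies with weight $1$ for $\mathbf P$ and $i+1$ for $\mathbf G_i$. So (4) has bounded moments for all delays, and is ergodic whenever $\mathbb E\tau_\pm^{1/2}<\infty$.

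**Theorem 7.** There are rate constants with $b>0$, a frequency $\omega>0$, and delay laws with $\mathbb E\tau_\pm^p<\infty$ for every $p<1/2$, for which the network (4) has the following properties.

(a) For some random initial condition with past firing rates at most $\max k_\pm$, the law of $X(t)$ is $2\pi/\omega$-periodic and $\int_0^{2\pi/\omega}\mathbb ES(t)\,e^{-i\omega t}dt\ne0$.

(b) For some deterministic initial condition, $\mathbb ES(t)$ has no limit. In particular, the network is not ergodic.

The idea is as follows. An oscillator whose phase diffuses over a time $T$ locks onto an external signal of amplitude about $T^{-1/2}$. If this signal is replaced by a filtered copy of the oscillator's own past, we obtain a new oscillator with a much longer coherence time, which locks onto a much weaker signal. We repeat this indefinitely. Each stage puts a weight $|c|$ at delays of about $|c|^{-2}$, which explains the exponent 1/2.

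### 4.2 The driven gene

Set $\bar\lambda=((n-1)/(n+1))^{1/n}$. Given a real kernel $\kappa$ and a complex input $u_t$, the *driven gene* is the network (4) with the three productions of $\mathbf P$ (rates $b$ and $k_\pm$) replaced by births at rate
$$\bar\lambda+\int_0^\infty\kappa(s)S(t-s)\,ds+\operatorname{Re}(u_te^{i\omega t}).\tag{5}$$
We always have $\|\kappa\|_{L^1}+|u_t|\le1/4$, so this rate lies in $[1/2,3/2]$.

When $u=0$, the driven gene is an instance of (4). Indeed, let $\kappa^\pm$ be the positive and negative parts of $\kappa$, and take
$$k_\pm=2\textstyle\int\kappa^\pm,\qquad F_\pm(ds)=2\kappa^\pm(s)\,ds/k_\pm,\qquad b=\bar\lambda-\|\kappa\|_{L^1}.\tag{6}$$
By (1), the total birth rate is $b+\int\kappa^+(1+S)+\int\kappa^-(1-S)$, which is (5).

Suppose that $\kappa$ is supported in $[0,\ell]$. Let $\xi_t$ consist of the *clock* $t\bmod2\pi/\omega$, the current state, and the path of $S$ on $[t-\ell,t]$. For constant $u$, this is a Markov process. Its *output* is $\sigma_t=S(t)e^{-i\omega t}$.

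Let $c\in\mathbb C\setminus\{0\}$ satisfy $\|\kappa\|_{L^1}+2|c|\le1/4$. We say that $(\kappa,c)$ has *mixing time* $T$ if $T\ge\ell$ is a multiple of $2\pi/\omega$ and the following holds: for every constant $|u|\le2|c|$ and any two states with the same clock, the laws of $\xi$ a time $T$ later are at total variation distance at most $1/2$.

In that case $\xi$ has a unique stationary law $\pi_u$. For bounded $\phi$, let $K_u\phi$ be the bounded function with $\pi_uK_u\phi=0$ whose drift is $-(\phi-\pi_u\phi)$. Then $\mathcal V_u(\phi)=\pi_u(\phi K_u\phi)$ is half the asymptotic variance of $\int\phi(\xi_t)dt$. Define the response $R$ and the symmetric matrix $\Gamma$ by
$$R(u)=\pi_u\sigma,\qquad\Gamma(u)(p,p)=\mathcal V_u(p\cdot\sigma).$$
A time shift rotates $u$ and $\sigma$ by the same angle, so these objects are equivariant under rotations.

**Lemma 8.** Let $(\kappa,c)$ have mixing time $T$, and let $|u|\le2|c|$. Then $K_u\phi$ is well defined, and the following hold with absolute constants.

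(a) $|\partial_u^k\pi_u\phi|+T^{-1}\|\partial_u^kK_u\phi\|_\infty\le C_kT^{k/2}\|\phi\|_\infty$.

(b) $\pi_u|K_u\phi|\le CT(j\,\pi_u|\phi|+2^{-j}\|\phi\|_\infty)$ for all $j\ge1$.

(c) If $u_t$ is adapted and Lipschitz, with $|u_t|\le2|c|$, then $K_{u_t}\phi(\xi_t)$ has drift $-(\phi-\pi_{u_t}\phi)+\partial_uK_u\phi\cdot\dot u_t$. The corresponding chain rule holds if $\phi$ also depends smoothly on an adapted Lipschitz parameter.

(d) $|DR(u)^Tp|^2\le4\,\Gamma(u)(p,p)$ for all $p$.

*Proof.* Let $\mathsf P^u_t$ be the transition kernel, and let $\bar\phi$ be the stationary mean of $\phi$ given the clock. Then $K_u\phi$ is the sum of $\int_0^\infty\mathsf P_t^u(\phi-\bar\phi)dt$ and the centred periodic primitive of $-(\bar\phi-\pi_u\phi)$. The integrand is bounded by $C2^{-t/T}\|\phi\|_\infty$, and $\mathsf P^u_t$ contracts $L^1(\pi_u)$. This gives (b).

The likelihood ratio on $[0,t]$ between the inputs $u+w$ and $u$ extends to an entire function of $w\in\mathbb C^2$. It has mean one and second absolute moment at most $e^{2t|w|^2}$. For $t\le T$ and $|w|$ at most a small multiple of $T^{-1/2}$, the complex kernel $\mathsf P_t^{u+w}$ is therefore within $1/16$ of $\mathsf P^u_t$. It preserves constants, and at time $T$ it still contracts oscillations at a fixed clock by a factor $3/4$. So $\pi_u\phi$ and $K_u\phi$ extend analytically with the same bounds, and Cauchy's estimates give (a).

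Conditioning on the first jump shows that $K_u\phi$ is Lipschitz along the motion between jumps. Its derivative there is $-(\phi-\pi_u\phi)$ minus the jump part of the generator. This identity is smooth in $u$, so the ordinary chain rule gives (c).

Finally, differentiate $\mathbb E\int_0^tp\cdot\sigma$ with respect to $u$ in a unit direction $w$. By (a), the result is $t\,p\cdot DR\,w+O(\sqrt t)$. It is also the covariance of $\int_0^tp\cdot\sigma$ with the score, whose variance is at most $2t$. The Cauchy–Schwarz inequality gives (d) as $t\to\infty$. ◇

Parts (a)–(c) hold in the same way for two independent copies with a common clock and separate inputs.

For $|h|\le1$, write
$$R(ch)=\varrho(|h|)\,h,\qquad J(h)=D_h[R(ch)],\qquad a(h)=|c|^2\Gamma(ch).$$
Let $\Lambda=\Lambda(N)=\exp(N^{k_1})$, where $k_1\ge3$ is an absolute constant fixed in Step 4 below.

**Definition 9.** The pair $(\kappa,c)$ is *$N$-regular* if it has a mixing time $T$ with $|c|^2T\le\Lambda$, and there is $r_*\in[1/N,1)$ such that
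$$(r_*-r)(\operatorname{Re}\varrho(r)-1)\ge(r-r_*)^2/N\quad(0\le r\le1),\tag{7}$$
$$|\varrho(r_*)|+|\varrho'(r_*)|+|a(r_*)|\le N.$$

For such a pair, let $\varrho_*=\varrho(r_*)$ and $m=R(cr_*)=\varrho_*r_*$. Note that $\operatorname{Re}\varrho_*=1$, so $r_*\le|m|\le1$. The vector field $F(h)=(\varrho(|h|)-\varrho_*)h$ has an attracting circle of equilibria $|h|=r_*$. Its asymptotic phase
$$\Theta(h)=\arg h-\int_{r_*}^{|h|}\frac{\operatorname{Im}(\varrho(s)-\varrho_*)}{s(\operatorname{Re}\varrho(s)-1)}\,ds$$
satisfies $F\cdot\nabla\Theta=0$. Differentiating this identity on the circle gives $J^T\nabla\Theta=\bar\varrho_*\nabla\Theta$. At $h=r_*$, set
$$q=\bar\varrho_*\nabla\Theta,\qquad D=a(\nabla\Theta,\nabla\Theta),\qquad\mathfrak n=D/|q|^2.$$
We call $\mathfrak n$ the *noise figure*. Definition 9 and Lemma 8(d) give
$$1\le|q|\le N^C,\qquad\tfrac14\le\mathfrak n\le N,\qquad\tfrac14\le D\le N^C.$$

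### 4.3 The first stage

**Lemma 10.** There are $\omega,\vartheta,c>0$ such that $(0,c)$ is $N$-regular for all large $N$.

*Proof.* For $\vartheta=0$ and a constant birth rate $\lambda$, detailed balance gives the gene state $i$ a stationary weight proportional to $\lambda^i$. The mean of $S$ is then $f(\lambda)=(\lambda^n-1)/(\lambda^n+1)$. The derivative $f'$ has its strict global maximum at $\bar\lambda$, and $f'(\bar\lambda)\ge n/2$. Put
$$R_0(r)=\frac1{2\pi}\int_0^{2\pi}f(\bar\lambda+r\cos t)e^{-it}dt=r\rho_0(r),\qquad\rho_0(r)=\frac1{2\pi}\int_0^{2\pi}f'(\bar\lambda+r\cos t)\sin^2t\,dt.$$
The function $\rho_0$ is analytic on $[0,1/4]$, with a strict maximum $\rho_0(0)\ge n/4$ at zero. Choose $c<1/10$ slightly larger than $1/\rho_0(0)$. Then $c\rho_0(cr)-1$ is positive at $r=0$ and has exactly one zero in $[0,1]$, which is simple and interior.

We claim that $R\to R_0$ on $[-1/4,1/4]$, with all derivatives, as $\omega,\vartheta\to0$. Let $P$ be the protein count. The function $1+P$ has drift at most $C-(1+P)$, and there is a minorization on finite sets. Both are uniform in $\vartheta\in[0,1]$ and in birth rates with values in $[1/2,3/2]$. By Harris' theorem [13], the chain forgets its initial state at a uniform exponential rate, in the norm weighted by $1+P$. On bounded time intervals it is close to the chain with $\vartheta=0$ and a frozen birth rate, which gives pointwise convergence.

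The birth operator is bounded in the weighted norm and annihilates constants. The Duhamel series for the periodic law therefore converges, with uniform bounds, in a fixed complex neighbourhood of $[-1/4,1/4]$. Vitali's theorem proves the claim.

Fix $\omega,\vartheta>0$ so small that (7) holds for large $N$. The reaction $2\mathbf P\to\mathbf P$ gives $\frac d{dt}\mathbb EP\le C-\frac\vartheta2(\mathbb EP)^2$, so $\mathbb EP(1)$ is bounded uniformly over all initial states. With the minorization, this gives a finite mixing time. ◇

### 4.4 From one stage to the next

**Proposition 11.** There is an absolute constant $k_3$ such that the following holds for all large $N$, with $A=N^{1/3}$. Let $(\kappa,c)$ be $N$-regular, with $r_*\ge N^{-1/4}$ and $\mathfrak n\le N^{1/4}$. Then there is an $N$-regular pair $(\kappa_+,c_+)$ such that $\kappa_+-\kappa$ is supported in $[0,\Lambda^{k_3}/|c|^2]$ and
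$$\|\kappa_+-\kappa\|_{L^1}\le|c|,\qquad|c_+|\le|c|/\Lambda,\qquad r_{*+}\ge(1-1/A)\,r_*,\qquad\mathfrak n_+\le(1+2/A)\,\mathfrak n.$$

*Proof.* Let $\varepsilon=\Lambda^{-k_2}$ and $L=1/(\varepsilon|c|^2)$. All constants $C$ below are absolute and independent of $k_1$ and $k_2$. We fix $k_1$ first, then take $k_2$ large, and finally take $N$ large. We write $O^*(y)$ for a quantity bounded by $\Lambda^Cy$. Thus $\log(1/\varepsilon)=O^*(1)$ and $T/L=O^*(\varepsilon)$. By Lemma 8(a), the functions $\varrho$, $J$, $a$ and their derivatives of fixed order are $O^*(1)$. So are the derivatives of $\Theta$ on $|h|\ge r_*/4$.

Put $\gamma=\varrho_*+i\varepsilon\nu$, where the real number $\nu=O^*(1)$ is chosen in Step 1. Set $\ell_+=10L\log(1/\varepsilon)$ and
$$\kappa_+(s)=\kappa(s)+\frac{\mathbf 1_{s\le\ell_+}}L\operatorname{Re}\big(ce^{i\omega s-\gamma s/L}\big),\qquad h_t=\frac1L\int_0^{\ell_+}e^{-\gamma s/L}\sigma_{t-s}\,ds.$$
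This kernel has the required support and norm. The new gene with constant input $u_+$ is exactly the old gene with input $ch_t+u_+$. Moreover,
$$|h|\le1,\qquad L\dot h=\sigma-\gamma h+O(\varepsilon^{10}).\tag{8}$$
We parametrize the new input as
$$u_+=\chi z=\varepsilon cw,\qquad\chi=\frac{\varepsilon cD}{i\bar q},\qquad|z|\le N.$$
With $T_0=L/(\varepsilon D)$ we have $|\chi|^2T_0=\mathfrak n$. Let $\Psi=I_1/I_0$ be the ratio of the modified Bessel functions, and define
$$c_+=\frac{\chi A}{m\Psi(A)}.$$
Then $|c_+|\le|c|/\Lambda$, and $|u_+|\le2|c_+|$ implies $|z|\le N$. In Steps 1–3, time is measured in units of $L$. We write $x=|h|-r_*$.

**Step 1: averaging.** For a smooth $f(h)$, let $|f|_k=\sum_{j=1}^k|\nabla^jf(h)|$. We claim that there is a function $\tilde f(\xi,h)=f+O^*(\varepsilon|f|_1+\varepsilon^2|f|_2)$ with drift $\mathcal Af+O^*(\varepsilon^2|f|_3)$, where
$$\mathcal Af=F\cdot\nabla f+\varepsilon\big[a:\nabla^2f+(\beta-i\nu h+Jw)\cdot\nabla f\big].\tag{9}$$
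Here $\beta=O^*(1)$ is a smooth equivariant vector field that does not depend on $\nu$ or $w$.

We use perturbed test functions [16]. With $u=ch+u_+$, let
$$g=|c|^2K_u\sigma,\qquad\psi=\nabla_h(\nabla f\cdot g)\cdot(\sigma-\gamma h),\qquad\tilde f=f+\varepsilon\nabla f\cdot g+\varepsilon^2|c|^2K_u\psi.$$
By (8) and Lemma 8(a, c), the drift of $\tilde f$ is
$$(R(u)-\gamma h)\cdot\nabla f+\varepsilon\,\pi_u\psi+O^*(\varepsilon^2|f|_3).$$
We have $R(u)=R(ch)+\varepsilon Jw+O^*(\varepsilon^2)$. Since $\pi_ug=0$, we also have $\pi_u\psi=a:\nabla^2f+\beta\cdot\nabla f+O^*(\varepsilon|f|_2)$, where $\beta=\pi_{ch}[(D_hg)(\sigma-\varrho_*h)]$ is evaluated at $u_+=0$. This proves the claim.

The same calculation applies to two independent copies with a common clock. The operator is then the sum of the two operators (9). Indeed, the coefficient of the mixed derivative is the asymptotic cross-covariance of the two outputs, which vanishes.

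By equivariance, $a:\nabla^2\Theta+\beta\cdot\nabla\Theta$ is constant on the circle. We take $\nu$ equal to this constant. Since $ih\cdot\nabla\Theta=1$, and $Jw\cdot\nabla\Theta=\operatorname{Re}(\bar wqe^{i\Theta})$ on the circle, we obtain on $|h|\ge r_*/4$
$$\mathcal A\Theta=-\varepsilon D|z|\sin(\Theta-\arg z)+O^*(\varepsilon|x|),\qquad a(\nabla\Theta,\nabla\Theta)=D+O^*(|x|).\tag{10}$$
To leading order, the phase thus obeys a noisy Adler equation [1].

**Step 2: the amplitude.** Let $r=|h|$ and
$$W=(r^2-r_*^2)^4/\rho,\qquad\rho=(r^2+\Lambda^{C_0}\varepsilon)^{1/2}.$$
Then
$$F\cdot\nabla W=r^2(\operatorname{Re}\varrho-1)\Big(\frac8{r^2-r_*^2}-\frac1{\rho^2}\Big)W.$$
On $r\ge r_*/2$, this is at most $-N^{-C}W$ by (7). There $W\ge N^{-C}x^4$, and all the other terms in the drift of $\tilde W$ are $O^*(\varepsilon x^2+\varepsilon^2)$.

On $r\le r_*/2$, we have $\operatorname{Re}\varrho-1\ge1/(2N^2)$. Also $J(h)(ih)=i\varrho h$, so $|J|\ge1$, and Lemma 8(d) gives $\operatorname{tr}a\ge1/4$. The drift of $\tilde W$ is therefore at most
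$$W\Big[-\frac{r^2}{2N^2\rho^2}-\frac{\varepsilon}{4\rho^2}+O^*\Big(\frac{\varepsilon r^2}{\rho^4}\Big)+O^*\Big(\frac\varepsilon\rho+\frac{\varepsilon^2}{\rho^3}\Big)\Big].$$
For large $C_0$, the third term is absorbed by the first. The last term is $O^*(\sqrt\varepsilon)$.

In both regions, Young's inequality gives $|\tilde W-W|\le W/2+O^*(\varepsilon^2)$ and
$$\text{drift of }\tilde W\le-\Lambda^{-C}W+O^*(\varepsilon^2).\tag{11}$$
Since $W\le\varepsilon^{-1/2}$, Gronwall's lemma shows that, from any initial state and after a time $\Lambda^C$,
$$\mathbb EW=O^*(\varepsilon^2),\qquad\mathbb Ex^4=O^*(\varepsilon^2).\tag{12}$$
By (11) and optional stopping, the probability of then visiting $r\le r_*/2$ during a further time $O^*(1/\varepsilon)$ is $O^*(\varepsilon)$.

**Step 3: two copies meet.** Run two independent copies from arbitrary states with the same clock, and mark the second by a hat. Put $\Delta=\Theta-\hat\Theta$, $\delta=2\varepsilon D$, and
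$$y=2-2\cos\Delta,\qquad Z=x^2+\hat x^2,\qquad Q=\varepsilon+y+\frac Z{100N},\qquad\Phi=\exp(-16N^2Q^{1/4}).$$
Consider the region where $|h|,|\hat h|>r_*/2$ and $Q>N^{C_2}\varepsilon$. There, (7) and (10) give
$$\mathcal Ay\le\delta(2\cos\Delta+2N|\sin\Delta|)+O^*(\varepsilon\sqrt Z),\qquad\mathcal AZ\le-Z/N^2+4N\varepsilon+O^*(\varepsilon\sqrt Z).$$
Since $\delta\ge\varepsilon/2$, it follows that
$$-\mathcal AQ\ge-\delta\big(2\cos\Delta+2N|\sin\Delta|+\tfrac18\big)+Z/(200N^3).$$
With $a$ now denoting the block-diagonal matrix of the pair, we have $\mathcal A\Phi=4N^2Q^{-3/4}\Phi B$, where
$$B=-\mathcal AQ+(3+16N^2Q^{1/4})\,\frac{\varepsilon\,a(\nabla Q,\nabla Q)}{4Q}.$$

If $Z\ge N^{C_1}\varepsilon$, with $C_1$ large, then $B\ge\delta$. Otherwise, take $C_2$ large compared with $C_1$, so that $y$ dominates $Q$. Write $\mathsf c=|\cos(\Delta/2)|$ and $\mathsf s=|\sin(\Delta/2)|$. By (10), the last fraction is at least $\delta(\mathsf c^2-N^{-3})$. Since $Q^{1/4}\ge\mathsf s^2$,
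$$B/\delta\ge2-\mathsf c^2-\tfrac18-4N\mathsf s\mathsf c+16N^2\mathsf s^2\mathsf c^2-O(1/N)\ge\tfrac12.$$

The averaging error is $O^*(\varepsilon^2Q^{-5/4})\Phi$, which is smaller than $\mathcal A\Phi$ by a factor $O^*(\sqrt\varepsilon)$. So $|\tilde\Phi|\le2$, and $\tilde\Phi$ has drift at least $\varepsilon e^{-CN^2}$ in the region. The expected exit time is therefore at most $e^{CN^2}/\varepsilon$.

By Step 2, an exit through small amplitudes is unlikely. Hence, with probability at least $1/2$, the copies reach $Q\le N^{C_2}\varepsilon$ within a time $e^{CN^2}/\varepsilon$. At that moment,
$$|h-\hat h|^2\le N^C\varepsilon.\tag{13}$$

**Step 4: the new mixing time.** We return to the original time unit and start from (13). During a time $T$, both filters move by $O^*(\varepsilon)$. By Lemma 4(b), each copy is then within total variation distance $O^*(\sqrt\varepsilon)$ of the old gene with one and the same constant input. So the old states $\xi$ and $\hat\xi$ can be made equal after time $T$ with probability at least $1/3$, and (13) still holds.

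Along any common continuation, the birth rates now differ by at most $|c||h_t-\hat h_t|$. This difference decays according to (8) and vanishes after time $\ell_+$. Therefore
$$\int|c|^2|h_t-\hat h_t|^2dt\le|c|^2L\,N^C\varepsilon=N^C.$$
By Lemma 4(b), the futures can be made equal with probability at least $e^{-N^C}$. After a further time $\ell_+$, the new states are equal.

Repeating the whole attempt gives a mixing time $T_+\le e^{N^C}T_0$, valid for all $|z|\le N$. Consequently $|c_+|^2T_+\le e^{N^C}$. The exponent $C$ is absolute, and we fix $k_1$ larger than it. Then $|c_+|^2T_+\le\Lambda$, and Lemma 8 applies to the new gene. We denote its stationary law, Poisson operator and variance form by $\pi_+$, $K_+$ and $\mathcal V_+$.

**Step 5: the new response and noise.** Let
$$\mathcal G_z=\partial_\theta^2-|z|\sin(\theta-\arg z)\,\partial_\theta,$$
and let $\mu_z$ be its invariant law, whose density is proportional to $e^{|z|\cos(\theta-\arg z)}$. Let $\psi$ be a function on the circle with $\mu_z\psi=0$ and $C^1$ norm $O^*(1)$. Direct integration gives a solution of $\mathcal G_z\phi=-\psi$ with $C^3$ norm $O^*(1)$.

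Apply Step 1 to a function $f$ that equals $\phi(\Theta)$ on $r\ge r_*/2$ and is cut off smoothly to zero on $r\le r_*/4$. On the latter set, put $\Theta=0$. By (10), the drift of $T_0\tilde f$ is $-\psi(\Theta)+e$, where
$$e=O^*(|x|+\varepsilon+x^4/\varepsilon).$$
By (12), $\pi_+|e|=O^*(\sqrt\varepsilon)$. A drift has stationary mean zero, so $\pi_+\psi(\Theta)=O^*(\sqrt\varepsilon)$. Thus $\mu_z$ approximates the stationary law of $\Theta$ on such test functions.

By (8) and (12), the bounded function $\sigma-L\dot h-me^{i\Theta}$ has $L^1(\pi_+)$ norm $O^*(\sqrt\varepsilon)$. Since $\pi_+\dot h=0$, we conclude that
$$R_+(\chi z)=m\Psi(|z|)\frac z{|z|}+O^*(\sqrt\varepsilon).\tag{14}$$

Now fix a unit vector $p$, and take $\psi=p\cdot me^{i\theta}$ minus its $\mu_z$-mean. Up to a constant, $K_+[\psi(\Theta)]=T_0\tilde f+K_+e$. Lemma 8(b), with $j$ of order $\log(1/\varepsilon)$, gives $\pi_+|K_+e|=O^*(T_0\sqrt\varepsilon)$. Hence
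$$\mathcal V_+(\psi(\Theta))=T_0\,\mu_z(\phi\psi)+O^*(T_0\sqrt\varepsilon),\qquad\mu_z(\phi\psi)=\mu_z(\phi'^2).$$
The seminorm $\mathcal V_+^{1/2}$ vanishes on constants and on $p\cdot\dot h$. By Lemma 8(b) again, it is $O^*(T_0^{1/2}\varepsilon^{1/4})$ on $p\cdot(\sigma-L\dot h-me^{i\Theta})$. Therefore
$$\Gamma_+(\chi z)(p,p)=T_0\big[\mu_z(\phi'^2)+O^*(\varepsilon^{1/4})\big].\tag{15}$$

**Step 6: regularity of the new pair.** Let $r_0=|m|\Psi(A)$. By (14),
$$R_+(c_+r)=|m|\Psi(Ar/r_0)+O^*(\sqrt\varepsilon)\qquad(|r|\le2).$$
Both $R_+(c_+r)$ and $|m|\Psi(Ar/r_0)$ have fourth derivatives $O^*(1)$. By interpolation, their first two derivatives differ by $O^*(\varepsilon^{1/4})$. So $\varrho_+$ is within $O^*(\varepsilon^{1/4})$, in $C^1[0,1]$, of the real function
$$\varrho_0(r)=\frac{r_0\Psi(Ar/r_0)}{r\,\Psi(A)}.$$
Recall that $\Psi>0$ on $(0,\infty)$ and $\Psi(s)\sim s/2$ at zero. At infinity, $\Psi(s)=1-1/(2s)+O(s^{-2})$ and $s\Psi'(s)\to0$. For large $A$, this gives $\varrho_0\ge3/2$ on $[0,r_0/2]$ and $\varrho_0'\le-r_0/2$ on $[r_0/2,1]$. Also $\varrho_0(r_0)=1$ and $|\varrho_0'(r_0)|\le2/r_0$.

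It follows that (7) and the bounds on $\varrho_+$ and $\varrho_+'$ hold, with
$$r_{*+}=r_0+O^*(\varepsilon^{1/4})\ge(1-1/A)\,r_*.$$
Up to errors $O^*(\varepsilon^{1/4})$, we have $\varrho_{*+}=1$, and $\nabla\Theta_+$ points in the direction $i$ at $r_{*+}$.

It remains to evaluate (15) at the input $c_+r_{*+}$. To the same accuracy, $|z|=A$ and $mz$ is positive. Measure $\theta$ from $\arg z$. For $p=i$ we have $\psi=|m|\sin\theta$, and
$$\phi'=\frac{|m|}A\Big(1-\frac{e^{-A\cos\theta}}{I_0(A)}\Big),\qquad\mu_z(\phi'^2)=\frac{|m|^2}{A^2}\big(1-I_0(A)^{-2}\big).$$
For $p=1$ we have $\psi=|m|(\cos\theta-\Psi(A))$. On $[0,\pi]$,
$$|\phi'(\theta)|=\Big|\int_\theta^\pi\psi(s)\,e^{A(\cos s-\cos\theta)}ds\Big|\le2\pi|m|,$$
and the same bound holds on $[-\pi,0]$ by symmetry. Since $|c_+|^2T_0=\mathfrak nA^2/(|m|\Psi(A))^2$, we obtain
$$|a_+(r_{*+})|\le C\mathfrak nA^2\le N/2,\qquad\mathfrak n_+\le\mathfrak n/\Psi(A)^2+O^*(\varepsilon^{1/4})\le(1+2/A)\,\mathfrak n.$$
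This completes the proof. ◇

### 4.5 Proof of Theorem 7

Start from the pair of Lemma 10, and apply Proposition 11 repeatedly with $N_j=(j+j_0)^6$, so that $A_j=(j+j_0)^2$. For large $j_0$, the successive pairs $(\kappa_j,c_j)$ satisfy
$$r_{*j}\ge r_{*0}/2,\qquad\mathfrak n_j\le2\mathfrak n_0,$$
so the hypotheses hold at every stage.

With $\Lambda_j=\Lambda(N_j)$, we have $|c_j|\le\prod_{i<j}\Lambda_i^{-1}$. Since $\log\Lambda_j$ is a power of $j+j_0$, it follows that $\log\Lambda_j=o(\log(1/|c_j|))$. Hence $\kappa_j$ converges in $L^1$ to a kernel $\kappa$ with $\|\kappa\|_{L^1}\le1/4$, and for $0\le p<1/2$,
$$\int_0^\infty s^p|\kappa(s)|\,ds\le\sum_j|c_j|^{1-2p}\Lambda_j^{k_3}<\infty.$$
Define the rates and delay laws of (4) by (6). They have the stated moments.

Consider the gene with kernel $\kappa_j$ and constant input $u_j=c_jr_{*j}$, in its periodic regime on the whole time axis. The first Fourier coefficient of its mean $\mathbb ES(t)$ is $m_j$, and $|m_j|\ge r_{*0}/2$.

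The states at time zero are tight, because $\mathbb EP$ is bounded. The histories of $S$ lie in the unit ball of $L^\infty(-\infty,0)$, which is weak-* compact and metrizable. Pass to a subsequence along which the pair formed by the state and the history converges in law. A history $\varsigma$ in this ball defines an initial condition of (4), with total past firing rates $k_\pm(1\pm\varsigma)/2$ for the two groups of delayed reactions.

We have $\kappa_j\to\kappa$ in $L^1$ and $u_j\to0$. Weak-* convergence of the histories gives bounded pointwise convergence of their contributions to (5). By Lemma 4(b), for each fixed $t$ the law at time $t$ converges to that of (4) started from the limiting random initial condition. This law is periodic in $t$. By dominated convergence, the first Fourier coefficient of $\mathbb ES(t)$ has modulus at least $r_{*0}/2$. This proves (a).

If $\mathbb ES(t)$ had a limit for every deterministic initial condition, dominated convergence would give a limit for the random one. This contradicts (a), and proves (b). ◇

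## 5 Antithetic integral control of unimolecular networks with general delays

Consider a network of order at most one, whose delay-free mean obeys $\dot x=Ax+b$. We connect it to the controller of [8, 9]:
$$\emptyset\xrightarrow{\mu}\mathbf Z_1,\qquad\mathbf Z_1+\mathbf Z_2\xrightarrow{\eta}\emptyset,\qquad\mathbf Z_1\xrightarrow{k}\mathbf Z_1+\mathbf X_1,\qquad\mathbf X_\ell\xrightarrow{\theta}\mathbf X_\ell+\mathbf Z_2.$$
The last two reactions, actuation and sensing, may have catalytic delays. Every reaction of the controlled network may be delayed.

**Theorem 12.** Assume that $A$ is Hurwitz stable, that $g:=-e_\ell^TA^{-1}e_1>0$, and that $\mu_0:=-\theta e_\ell^TA^{-1}b<\mu$. Then the following hold for all $k,\eta>0$.

(a) For all delay laws, the closed loop has bounded moments, and $t^{-1}\int_0^t\mathbb EX_\ell(s)\,ds\to\mu/\theta$.

(b) Under Assumption 3, in particular for delays of finite mean, the closed loop is ergodic and $\mathbb EX_\ell(t)\to\mu/\theta$.

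*Proof.* All production rates are at most linear, so there is no explosion. Each actuation, and each zeroth-order firing of the controlled network, starts an independent *cluster*. It consists of the descendants of that firing and of the $\mathbf Z_2$ molecules that they deliver.

The genealogy of a cluster does not depend on the delays. It is a subcritical branching process with bounded offspring, so its size has all moments. Let $w$ be the mean measure of the lags between an actuation and its $\mathbf Z_2$ deliveries. Its total mass is $\theta g$. The zeroth-order reactions deliver $\mathbf Z_2$ at mean rate at most $\mu_0$. The initial condition starts finitely many clusters, plus a Poisson stream of clusters whose rate is bounded and tends to zero.

We write $O_p(y)$ for a random variable whose $L^p$ norm is at most $C_py$ for every $p$, uniformly in time.

**Step 1: the actuating species.** Give the actuation reaction one Poisson clock of rate $k$ for each $i\ge1$, active when $Z_1\ge i$. Give each $\mathbf Z_2$ molecule similar annihilation clocks of rate $\eta$. Choose $H_0$ such that an actuation delivers a $\mathbf Z_2$ within time $H_0$ with positive probability.

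Let $N_j$ count the rings of the first $j$ actuation clocks in $[s,s+\Delta-H_0-1]$ for which the first $\mathbf Z_2$ is delivered within time $H_0$ and its first annihilation clock rings within one further time unit. This count is Poisson and independent of the past at time $s$. For a large fixed $\Delta$, its mean is at least $8j$.

Suppose that $Z_1(s)\le4j$, that $Z_1(s+\Delta)\ge2j$, and that fewer than $j$ molecules $\mathbf Z_1$ are born in between. Then $Z_1\ge j$ throughout, so at least $N_j$ annihilations occur, and hence $N_j\le3j$. Therefore, for $j\ge Z_1(s)/4$,
$$\mathbb P\big(Z_1(s+\Delta)\ge2j\mid\mathcal F_s\big)\le Ce^{-cj}.$$
It follows that $Z_1((i+1)\Delta)\le Z_1(i\Delta)/2+Y_i$, where the $Y_i\ge0$ have a uniformly bounded conditional exponential moment. Between grid points, $Z_1$ increases by at most a Poisson number. Iterating and summing this recursion gives a constant $C_0$ such that, for all $t$ and all intervals $I\subset[0,\infty)$,
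$$Z_1(t)=O_p(1),\qquad\int_IZ_1\,ds\le C_0|I|+O_p(1).\tag{16}$$
Since $A$ is Metzler and Hurwitz stable, there is $v>0$ with $v^TA<0$. The remark after Theorem 6 then gives $X(t)=O_p(1)$.

**Step 2: the sensing species.** Fix $H$ and $M$. Call a $\mathbf Z_2$ delivery *exceptional* if it comes, with lag at most $H$, from an actuation made while $Z_2\le M$. For an integer $m\ge1$, let $D_m$ count the other deliveries in $I=[t-m,t]\cap[0,\infty)$.

Apart from finitely many initial clusters, $D_m$ is a Poisson integral over clusters. We bound its compensator in three parts.

- The zeroth-order reactions and the initial stream contribute at most $(\mu_0+\epsilon)m+C_\epsilon$, for any $\epsilon>0$.
- By (16), the actuations with lag above $H$ contribute at most $kC_0\,w((H,\infty))\,m+O_p(1)$.
- The actuations with lag at most $H$, made while $Z_2>M$, contribute at most $\frac{k\theta g}{\eta M}\int\eta Z_1Z_2\,ds$, the integral being over $[t-m-H,t]\cap[0,\infty)$.

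The last integral is the compensator of the number of annihilations. That number is at most the value of $Z_1$ at the start of the interval plus the number of $\mathbf Z_1$ births. By the Burkholder–Davis–Gundy inequality, the integral is at most $\mu m+O_p(\sqrt m)$.

If $f$ is the number of deliveries that a cluster makes in $I$, then $f^j$ is at most $f$ times the $(j-1)$-th power of the cluster size. By (16), the compensator of $f^j$ is therefore $O_p(m)$. Lemma 4(a) shows that $D_m$ differs from its compensator by $O_p(\sqrt m)$. Choosing $\epsilon$ small and $H,M$ large, we obtain
$$D_m\le(\mu-c)m+O_p(\sqrt m)\qquad\text{for some }c>0.$$

Let $t_0$ be the supremum of the times $s\le t$ with $Z_2(s)\le M$, or zero if there are none. Suppose that $t_0\in[t-m,t-m+1]$. The exceptional deliveries from time $t_0$ on come from actuations in $[t-m-H,t-m+1]$, and the total size of these clusters is $O_p(1)$. The number of $\mathbf Z_1$ births in $[t-m+1,t]$ is $\mu m+O_p(\sqrt m)$. Annihilation does not change $Z_2-Z_1$. Hence
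$$Z_2(t)\le Z_1(t)+Z_2(0)+M+\sup_{m\ge1}\big(O_p(\sqrt m)-cm\big)^+.$$
For $q>2p+2$, the $p$-th moment of the supremum is at most $C\sum_mm^{p-q/2}<\infty$. Thus $Z_2(t)=O_p(1)$, and the closed loop has bounded moments.

**Step 3: tracking and ergodicity.** If $\tau$ is the sensing delay, then
$$\mathbb E(Z_1-Z_2)(t)=\mu t-\theta\int_0^t\mathbb P(\tau\le t-s)\,\mathbb EX_\ell(s)\,ds+o(t).$$
The left side and $\mathbb EX_\ell$ are bounded. Dividing by $t$ proves (a).

In the delay-free closed loop, zero is reachable from every state. If $Z_1>0$, use $g>0$ to produce an $\mathbf X_\ell$ and sense it until $Z_2\ge Z_1$. Then let the subcritical controlled network die out, produce enough $\mathbf Z_1$ to match $Z_2$, and annihilate. So Assumption 2 holds, and Theorem 5 gives (b), with the limit identified by (a). ◇

## 6 Concluding statements

For networks with a linear drift condition, and for the antithetic loops considered here, no independent delays can make the moments diverge. When the delays have finite means and some state is reachable from all others, these systems also forget their initial history. This covers the constant delays left open in [9].

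The remaining danger is memory. With leaky catalytic delays, ergodicity holds under a moment of order 1/2, and no lower order suffices: a single gene can then keep its phase forever. Since all phase-type approximations of this example are ergodic, the density of phase-type laws cannot by itself justify conclusions about long-time behaviour.

Several questions remain open. Our oscillation starts from loaded delay lines, and we do not know whether it can arise from empty ones. We have not decided whether the antithetic loop around a first-order network can oscillate in the mean when Assumption 3 fails. Finally, our delay laws are built scale by scale, and it would be interesting to treat a pure power-law tail with a periodic modulation.
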